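\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,geometry,hyperref}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{Proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\var}{\operatorname{var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ebar}{\bar\epsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\bf High-dimensional inference with outliers in the controls:\\ the optimal rate and its computational price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how precisely one coefficient of a sparse linear regression can be estimated when a proportion $\epsilon$ of the observations, controls included, is arbitrary. With $s$ relevant controls among $p$, let $a=s\log(p)/\sqrt n$ and $b=\epsilon\sqrt n$. The minimax error is of order $(1+a+b)/\sqrt n$. Under the bipartite planted clique conjecture, the best error attainable in polynomial time is instead $(1+a)(1+b)/\sqrt n$, up to logarithms. More generally, we construct an estimator which runs in time $\mathrm{poly}(n)p^{O(k)}$ and has error of order $(1+a+b+ab/\sqrt{k\log p})/\sqrt n$. An unconditional lower bound for low-degree statistics matches this rate up to constants, for every $k$. The estimator is based on three convex programs and needs no sparsity in the treatment equation. When $a$ and $b$ tend to zero, it is asymptotically normal and its variance can be made to exceed that of least squares on clean data by arbitrarily little.

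\medskip
\noindent\textbf{KEYWORDS:} robust inference, leverage points, debiased lasso, minimax rate, computational lower bound.

\medskip
\noindent\textbf{MSC 2020 Subject Classification:} Primary 62J07; secondary 62F35, 62C20, 68Q17.
\end{abstract}

\section{Introduction}

Consider $n$ independent units. Each has an outcome $y_i^*$, a scalar treatment $d_i^*$ and controls $x_i^*\in\R^p$, related by
\begin{equation}\label{reg}
y_i^*=\alpha d_i^*+x_i^{*\top}\beta+u_i,\qquad i=1,\dots,n,
\end{equation}
where $\beta$ has at most $s$ nonzero entries. The data are records $(y_i,d_i,x_i)$ of these variables. With probability at most $\epsilon$ a record is an outlier, and then any of its entries may be wrong. We want to estimate $\alpha$ and to build a confidence interval for it.

\citet{beyhum} studied this problem with outliers in the outcome and in the treatment, assuming that the regression of the treatment on the controls is also sparse. His conditions involve two numbers,
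\[
a=\frac{s\log p}{\sqrt n}\qquad\text{and}\qquad b=\epsilon\sqrt n .
\]
For Gaussian designs, he obtains efficient root-$n$ inference when $a\to0$ and $b\log n\to0$. This leaves two questions. The first is what can be achieved when these numbers are large. The second is what changes when the controls are contaminated too. In a genetic study or a survey, the errors that affect the variable of interest have no reason to spare the other variables.

We answer both questions. For $p$ polynomially larger than $s^2$, and as long as the expressions below are small, the optimal error is
\[
\frac{1+a+b}{\sqrt n}\ \text{ with unlimited computation},\qquad
\frac{(1+a)(1+b)}{\sqrt n}\ \text{ in polynomial time}.
\]
The first rate is exact up to constants. The second is exact up to logarithms, under the bipartite planted clique conjecture. A polynomial gap thus requires both $a$ and $b$ to be large. It also requires contaminated controls: if they are clean, we attain the first rate in polynomial time. The gap can be extreme. When $s=n\epsilon=n^{4/5}$ and $p=n^2$, the minimax error is of order $n^{-1/5}\log n$, yet under the conjecture no polynomial-time estimator is uniformly consistent.

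The two rates are the ends of one curve. For an integer $k\ge1$, let
\begin{equation}\label{rate}
R_k=\frac1{\sqrt n}\Big(1+a+b+\frac{ab}{\sqrt{k\log p}}\Big)
=\frac1{\sqrt n}+\frac{s\log p}{n}+\epsilon+\epsilon s\sqrt{\frac{\log p}{nk}},
\end{equation}
and let $R_\infty$ be the sum of the first three terms. We attain $R_k$ in time $\mathrm{poly}(n)p^{O(k)}$. Without any conjecture, we show that values of $\alpha$ at a distance of order $R_k$ cannot be separated by statistics that inspect $k$ controls at a time, nor by polynomials of degree $k\log p$.

The product term is an omitted variable bias. Suppose that $s$ controls each have a correlation of order $\sqrt{b/n}$ with the treatment and the outcome. For large $b$, they would be easy to find in clean data. Outliers can cancel all these correlations at once. They leave a trace, a large sparse eigenvalue of the Gram matrix of the controls, but finding it appears to require a combinatorial search. A procedure that misses it omits the $s$ controls and has a bias of order $sb/n$.

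\textbf{Related literature.} For clean data, inference on $\alpha$ was developed by \citet{zhang}, \citet{geer}, \citet{jm} and \citet{bch}. \citet{caiguo} showed that the minimax length of confidence intervals is $(1+a)/\sqrt n$. Our second step is a bounded version of the balancing program of \citet{jm}. Regarding inference with outliers, \citet{xie} treat contamination of the noise, and \citet{cizek} study the breakdown of trimmed treatment effect estimators with many controls. We take an upper bound on the proportion of outliers as given; see \citet{luo} on the cost of not knowing it.

Much more is known about estimating the whole vector of coefficients. For outliers in the outcome, see \citet{nguyen}, \citet{dalalyan} and \citet{dgkpx}. \citet{gao} gives minimax rates when the regressors are contaminated as well. Polynomial-time methods for that case include those of \citet{bdls}, \citet{sasai} and \citet{liu}, which are designed for samples larger than $s^2$. Our first step follows the scheme of \citet{pensia} and of the last two papers: reweight the regressors, then minimize a Huber loss. We choose the weights and the penalty so that it remains useful when $s\gg\sqrt n$. Trading time for a better bound on sparse eigenvalues is an idea of \citet{koiran} and \citet{ding}.

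The closest lower bounds are those of \citet{dks} and especially \citet{bb}. The latter found the barrier $\epsilon s/\sqrt n$ for the squared error in robust estimation of a sparse vector. For regression, their result concerns sparsities well below $\sqrt n$. There this quantity is smaller than $\epsilon$, so it yields no gap for $\alpha$. Our reduction adapts their rotation technique and the Gaussianization of \citet{mawu}. It uses a random sparse matrix whose rows are scaled by a latent confounder, which allows any sparsity and transfers the hardness to $\alpha$. To our knowledge, neither the minimax rate for $\alpha$ under this contamination nor the existence of a computational gap for it was known.

\textbf{Notation.} We write $w_i=(d_i,x_i^\top)^\top$, $w_i^*=(d_i^*,x_i^{*\top})^\top$, $\theta=(\alpha,\beta^\top)^\top$ and $X=(x_1,\dots,x_n)^\top$. The vectors $y$ and $d$ collect the $y_i$ and the $d_i$. The $j$th coordinate vector is $e_j$, and $\one_S$ is the indicator vector of a set $S$. For a matrix $M$, $\norm{M}_\op$ is the operator norm and $\norm{M}_{(k)}$ is the largest operator norm of a submatrix with at most $k$ rows and $k$ columns. The symbols $\vee$ and $\wedge$ stand for maximum and minimum.

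\section{Estimation}

\subsection{Framework}

Fix $L\ge3$. The parameters $p\ge2$, $s\ge1$ and $\epsilon\in[0,1/2]$ may depend on $n$. We denote by $\mathcal P$ the set of data generating processes that satisfy the next assumption.

\begin{assumption}\label{as}
Equation \eqref{reg} holds with $\norm{\beta}_0\le s$, and:
\begin{enumerate}[(i)]
\item the vectors $(y_i,w_i,w_i^*,u_i)$ are i.i.d.\ and $\Pr\big((y_i,w_i)\ne(y_i^*,w_i^*)\big)\le\epsilon$;
\item $\E[w_i^*]=0$, $\E[\exp(v^\top w_i^*)]\le\exp(L\norm{v}_2^2/2)$ for all $v$, and $\Sigma=\E[w_i^*w_i^{*\top}]$ satisfies $\lambda_{\min}(\Sigma)\ge1/L$;
\item $u_i$ is independent of $w_i^*$, $\E[u_i]=0$ and $\sigma^2=\E[u_i^2]\le L$.
\end{enumerate}
\end{assumption}

Condition (i) lets both the occurrence and the value of an outlier depend on the clean record. The matrix $\Sigma$ and the law of $u_i$ are unknown, and the latter need not be symmetric. We write $d_i^*=x_i^{*\top}\beta^1+\xi_i$ for the linear projection of the treatment on the controls, and $\Sigma_\xi=\E[\xi_i^2]=1/(\Sigma^{-1})_{11}$. The vector $\beta^1$ may be dense. A fixed number of treatments can be handled one at a time, by counting the others as controls.

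\subsection{Estimator}

Choose an integer $1\le k\le n/\log p$, which sets the computing budget, and two constants $T,A\ge1$. Put
\[
\ebar=6\epsilon+\frac{\log p}{n},\qquad \eta=\sqrt{\frac{\log p}{nk}},\qquad \lambda=A\sqrt{\frac{\log p}{n}+\ebar\eta}.
\]
None of these quantities involves $s$.

The first step starts by computing weights from the regressors alone:
\begin{equation}\label{weights}
(\omega,N)\in\argmin\ \lambda_{\max}(N)\vee\frac1{k\eta}\Big\lVert\frac1n\sum_{i=1}^n\omega_iw_iw_i^\top-N\Big\rVert_{(k)}.
\end{equation}
The minimum is over symmetric matrices $N$ and over $\omega\in[0,1]^n$ with $\sum_i(1-\omega_i)\le n\ebar$. We then penalize the coefficients and the outliers:
\begin{equation}\label{first}
(\widetilde\theta,\widetilde\gamma)\in\argmin_{v\in\R^{p+1},\,c\in\R^n}\ \frac1n\sum_{i=1}^n\omega_i\Big[\frac12(y_i-w_i^\top v-c_i)^2+T|c_i|\Big]+\lambda\norm{v}_1 .
\end{equation}
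Let $\widetilde\alpha$ be the first entry of $\widetilde\theta$ and $\widehat u_i=y_i-w_i^\top\widetilde\theta$.

The second step corrects $\widetilde\alpha$ with a bounded instrument. Let $\widehat z$ minimize $\norm{z}_2$ over the vectors $z\in\R^n$ such that $|z_i|\le T\omega_i$ for all $i$ and
\begin{equation}\label{balance}
\frac1n\sum_{i=1}^nz_i\binom{w_i}{1}-e_1\in\big\{g+h:\ \norm{g}_\infty\le\lambda,\ \norm{h}_2\le A\sqrt{\ebar}\big\}.
\end{equation}
Set $\widehat z=0$ if there is no such vector. With $\psi(t)=T\tanh(t/T)$, define
\begin{equation}\label{second}
\widehat\alpha=\widetilde\alpha+\frac1{n\widehat\kappa}\sum_{i=1}^n\widehat z_i\big(\psi(\widehat u_i)-\bar\psi\big),\qquad
\bar\psi=\frac1n\sum_{i=1}^n\psi(\widehat u_i),\qquad \widehat\kappa=\frac1n\sum_{i=1}^n\psi'(\widehat u_i).
\end{equation}

In this section, $T$ exceeds a constant depending on $L$, and $A$ exceeds a constant depending on $(L,T)$. The positive constants $c_0$ and $C$ depend only on $(L,T,A)$.

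\subsection{Rate of convergence of the first step}

Let $B_k=R_k-n^{-1/2}$.

\begin{theorem}\label{thfirst}
If Assumption \ref{as} holds and $R_k\le c_0$, then with probability at least $1-C/p$,
\[
\norm{\widetilde\theta-\theta}_2^2+\lambda\norm{\widetilde\theta-\theta}_1\le CB_k .
\]
\end{theorem}

For $k=1$ and many outliers, the penalty $\lambda$ is of the order of the geometric mean of $\epsilon$ and $\sqrt{\log(p)/n}$. Without the weights, outliers with bounded entries could move every coordinate of the gradient by an amount of order $\epsilon$. A penalty of that size would put $s\epsilon^2$ in place of the last term of \eqref{rate}.

\subsection{Second-step estimator}

Define $\widehat V=\widehat\kappa^{-2}\big(n^{-1}\norm{\widehat z}_2^2\big)\,n^{-1}\sum_i(\psi(\widehat u_i)-\bar\psi)^2$.

\begin{theorem}\label{thsecond}
Let Assumption \ref{as} hold.
\begin{enumerate}[(i)]
\item If $R_k\le c_0$, then for every $h>0$,
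\begin{equation}\label{main}
\Pr\Big(|\widehat\alpha-\alpha|>C\big(\sqrt{h/n}+B_k\big)\Big)\le2e^{-h}+C/p .
\end{equation}
\item Suppose that $p\to\infty$, $a\to0$ and $b\to0$, and that the law of $u_i$ is fixed with $\sigma>0$. Then, for any choice of $k$,
\[
\sqrt{n/\widehat V}\,(\widehat\alpha-\alpha)\xrightarrow{d}\mathcal N(0,1)\quad\text{and}\quad \widehat V\le\frac{\sigma^2}{\Sigma_\xi}+\frac{C_L}{T}+o_{\mathrm P}(1),
\]
where $C_L$ depends only on $L$.
\item Suppose that $x_i=x_i^*$ for all $i$ and $R_\infty\le c_0$. Take $\eta=\log(p)/n$. Instead of solving \eqref{weights}, set $\omega_i=0$ for the $\lfloor n\ebar\rfloor$ largest values of $|d_i|$ and $\omega_i=1$ otherwise. Then \eqref{main} holds with $B_\infty$ in place of $B_k$.
\end{enumerate}
\end{theorem}

Part (i) gives confidence intervals of length $O(R_k)$ that are valid uniformly over $\mathcal P$. In part (ii), $\sigma^2/\Sigma_\xi$ is the asymptotic variance of least squares with fixed $p$ and no outliers. This is the benchmark of \citet{beyhum}. We approach it with contaminated controls, a dense $\beta^1$, and no logarithm in the condition on $b$. Part (iii) covers outliers in the outcome and the treatment only, for which there is no product term.

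When the treatment equation is sparse, the rate $R_k$ also holds against outliers chosen after seeing the whole sample. Let $\widetilde\beta^1$ be given by \eqref{first} with $(d_i,x_i)$ in place of $(y_i,w_i)$. Let $\check z_i$ be $\psi(d_i-x_i^\top\widetilde\beta^1)$ minus its sample mean, and set
\[
\check\alpha=\widetilde\alpha+\frac{\sum_i\check z_i\psi(\widehat u_i)}{\widehat\kappa\sum_i\omega_i\check z_id_i}.
\]

\begin{theorem}\label{thadv}
Let the clean sample be as in Assumption \ref{as}, with $\norm{\beta^1}_0\le s$ and $\xi_i$ independent of $x_i^*$. Suppose that the data are obtained by replacing at most $n\epsilon$ of its rows, in a way that may depend on all the rows. If $R_k\le c_0$, then $\check\alpha$ satisfies \eqref{main}.
\end{theorem}

\section{Computation and lower bounds}

\subsection{Running time}

We count operations on real numbers, and allow randomized algorithms to draw from continuous distributions. Problem \eqref{weights} is a semidefinite program with $p^{O(k)}$ constraints, and our proofs only need its objective to be within $1$ of the minimum. The other two programs are convex and of polynomial size. The running time is therefore $\mathrm{poly}(n)p^{O(k)}$. It is polynomial for $k=1$, and in Theorem \ref{thsecond}(iii).

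We have $R_k\le2R_\infty$ as soon as $k\log p\ge(a\wedge b)^2$. Hence the rate $R_\infty$ is attained in time
\begin{equation}\label{time}
\mathrm{poly}(n,p)\exp\big(O((a\wedge b)^2)\big).
\end{equation}

In the rest of this section, $p\to\infty$ and $s^2\le p^{1-\delta}$ for a fixed $\delta\in(0,1)$. This is the regime of \citet{caiguo}. The constant $c>0$ depends only on $\delta$.

\subsection{Unlimited computation}

\begin{theorem}\label{thminimax}
For $n$ large enough, every estimator $\alpha^\circ$ satisfies
\[
\sup_{\mathcal P}\Pr\big(|\alpha^\circ-\alpha|\ge c(R_\infty\wedge1)\big)\ge1/3 .
\]
This remains true if the clean data are Gaussian, $\norm{\beta^1}_0\le s$ and the controls are not contaminated.
\end{theorem}

The proof combines arguments of \citet{caiguo} and \citet{cgr}. Together with Theorem \ref{thsecond}, it shows that $R_\infty$ is the minimax rate. In particular, root-$n$ inference requires $a$ and $b$ to be bounded. All our lower bounds apply to confidence intervals, since the midpoint of a short interval is an accurate estimator.

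\subsection{Limited computation}

Let $\mathcal F_k$ be the set of finite sums of statistics of two kinds:
\begin{itemize}
\item arbitrary functions of $y$, $d$ and at most $k$ columns of $X$;
\item polynomials of degree at most $k\log p$ in the entries of $X$, whose coefficients are arbitrary functions of $(y,d)$.
\end{itemize}
Each summand must be square integrable under the law $\PP_0$ below. This class combines the low-degree polynomials surveyed by \citet{kwb} with the functions of low coordinate degree of \citet{kunisky}. For example, it contains the number of sets of $k$ controls on which any given test rejects. Bounds for such classes are a standard form of evidence about algorithms with running time of order $p^k$, but not a proof about all of them.

\begin{theorem}\label{thlocal}
Suppose that $k\log p\le b^2$. There are a sample law $\PP_0$ in $\mathcal P$ with $\alpha=0$, and a mixture $\PP_1$ of sample laws in $\mathcal P$ with a common coefficient
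\[
\alpha\ge c\Big(\epsilon s\sqrt{\frac{\log p}{nk}}\wedge1\Big),
\]
such that, for $n$ large enough and every $\PP_1$-integrable $F\in\mathcal F_k$,
\[
|\E_1[F]-\E_0[F]|\le2p^{-\delta/4}\sqrt{\var_0(F)} .
\]
\end{theorem}

If $k\log p>b^2$, then $R_k\le2R_\infty$ and Theorem \ref{thminimax} applies. Thus $R_k$ is matched for every $k$, logarithms included. In the same sense, the exponent in \eqref{time} is of the right order.

To cover all polynomial-time algorithms we need a hardness assumption. We use the bipartite planted clique conjecture of \citet{bb}, in the following form.

\begin{assumption}\label{bpc}
Let $\log p\asymp\log n$, $r=o(\sqrt n)$ and $s=o(\sqrt p)$. Under the null hypothesis, a matrix is uniform on $\{0,1\}^{n\times p}$. Under the alternative, a uniformly chosen $r\times s$ submatrix of it is then filled with ones. No randomized polynomial-time test has error probabilities summing to at most $1/4$ for all large $n$.
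\end{assumption}

\begin{theorem}\label{thpoly}
If Assumption \ref{bpc} holds and $n^\delta\le p\le n^{1/\delta}$, then every randomized polynomial-time estimator $\alpha^\circ$ satisfies
\[
\limsup_{n\to\infty}\ \sup_{\mathcal P}\Pr\bigg(|\alpha^\circ-\alpha|\ge c\Big(\frac{\epsilon s}{\sqrt n\log^4n}\wedge1\Big)\bigg)\ge\frac1{10}.
\]
\end{theorem}

With Theorem \ref{thminimax}, this shows that the choice $k=1$ is optimal in polynomial time, up to a factor $\log^{9/2}n$. The instances behind Theorems \ref{thlocal} and \ref{thpoly} are benign in every other respect. The clean data are Gaussian, both $\beta$ and $\beta^1$ are $s$-sparse, outliers occur independently of the clean data, and they affect only the controls. We do not know whether Theorem \ref{thpoly} follows from the planted clique conjecture for square matrices.

\section{Proofs}

In Sections \ref{pfirst}--\ref{padv}, $C_1$ denotes constants that depend on $(L,T)$ but not on $A$. An event has high probability if it fails with probability at most $C/p$. We intersect a bounded number of such events. The constants in $O(\cdot)$ depend only on $(L,T,A)$.

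\subsection{Proof of Theorem \ref{thfirst}}\label{pfirst}

\begin{lemma}\label{coupling}
Without changing the law of the data, or the marginal laws of $w_i^*$ and $u_i$, we may assume that
\[
y_i=w_i^\top\theta+\gamma_i+u_i,
\]
where the $(w_i,w_i^*,\gamma_i,u_i)$ are i.i.d., $u_i$ is independent of $(w_i,w_i^*)$, and the set $\mathcal O=\{i:w_i\ne w_i^*\text{ or }\gamma_i\ne0\}$ satisfies $\Pr(|\mathcal O|>n\ebar)\le1/p$.
\end{lemma}

\begin{Proof}
Let $u_i'=y_i-w_i^\top\theta$. The law of $(w_i,u_i')$ is within total variation $\epsilon$ of the product of the laws of $w_i^*$ and $u_i$. So the laws of $w_i$ and $w_i^*$ are within $\epsilon$, and the law of $(w_i,u_i')$ is within $2\epsilon$ of the product of the laws of $w_i$ and $u_i$.

Draw $(w_i,w_i^*)$ from a maximal coupling, and $u_i$ independently. Given $w_i$, couple $u_i'$ maximally with $u_i$, and set $\gamma_i=u_i'-u_i$. Then $\Pr(i\in\mathcal O)\le3\epsilon$, so $\E[e^{|\mathcal O|}]\le e^{6n\epsilon}$. Markov's inequality gives the claim.
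\end{Proof}

Define
\[
Q(v)=\frac1n\sum_i\omega_i(w_i^\top v)^2,\qquad Q^*(v)=\frac1n\sum_i(w_i^{*\top}v)^2,
\]
\[
D(v)=\frac1n\sum_{i\in\mathcal O}\omega_i|w_i^\top v|+\frac1n\sum_i\big(1-\omega_i\one_{\{i\notin\mathcal O\}}\big)|w_i^{*\top}v| .
\]

\begin{lemma}\label{quad}
With high probability, for all $v\in\R^{p+1}$,
\begin{gather}
Q(v)\le C_1\big(\norm{v}_2^2+\eta\norm{v}_1^2\big),\qquad Q^*(v)\le C_1\Big(\norm{v}_2^2+\frac{\log p}{n}\norm{v}_1^2\Big),\label{Q}\\
D(v)\le C_1\Big(\sqrt{\ebar}\,\norm{v}_2+\frac\lambda A\norm{v}_1\Big).\label{D}
\end{gather}
\end{lemma}

\begin{Proof}
Let $\widehat\Sigma=n^{-1}\sum_iw_i^*w_i^{*\top}$. Take a $1/4$-net of the unit sphere of each coordinate subspace of dimension $k\wedge(p+1)$. These nets have at most $(9(p+1))^k$ points in total. Bernstein's inequality and a union bound over pairs of points give, with high probability,
\[
\norm{\widehat\Sigma-\Sigma}_{(k)}\le C_1\sqrt{k\log(p)/n}=C_1k\eta .
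\]
The pair $\omega_i=\one_{\{i\notin\mathcal O\}}$, $N=\Sigma-n^{-1}\sum_{i\in\mathcal O}w_i^*w_i^{*\top}$ is feasible in \eqref{weights}. It has $\lambda_{\max}(N)\le L$, and the matrix inside the norm equals $\widehat\Sigma-\Sigma$. So the value of \eqref{weights} is at most $C_1$.

Split $v$ into blocks of $k$ coordinates, in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\norm{v}_2+\norm{v}_1/\sqrt k$. Hence, for any matrix $M$,
\[
v^\top Mv\le2\norm{M}_{(k)}\big(\norm{v}_2^2+\norm{v}_1^2/k\big).
\]
Since $k\eta\le1$, this yields the bound on $Q$. The bound on $Q^*$ follows by applying the two displays to $\widehat\Sigma-\Sigma$ with $k=\lfloor n/\log p\rfloor$. Finally, the Cauchy--Schwarz inequality gives $D(v)\le\sqrt{\ebar Q(v)}+\sqrt{2\ebar Q^*(v)}$. This implies \eqref{D}, because $\log(p)/n\le\eta$ and $\sqrt{\ebar\eta}\le\lambda/A$.
\end{Proof}

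Minimizing \eqref{first} over $c$ gives the Huber loss $\rho$. It is convex, $T$-Lipschitz, and equal to $t^2/2$ on $[-T,T]$. Let
\[
\mathcal L(v)=\frac1n\sum_i\omega_i\big[\rho(u_i+\gamma_i-w_i^\top v)-\rho(u_i+\gamma_i)\big],\qquad
\mathcal L^*(v)=\frac1n\sum_i\big[\rho(u_i-w_i^{*\top}v)-\rho(u_i)\big].
\]
Then $|\mathcal L(v)-\mathcal L^*(v)|\le TD(v)$. As $\E[\rho'(u_i)w_i^*]=0$, convexity gives, for $\norm{v}_2\le1$ and $T$ large,
\[
\E[\mathcal L^*(v)]\ge\frac12\Pr(|u_i|\le T/2)\,\E\big[(w_i^{*\top}v)^2\one_{\{|w_i^{*\top}v|\le T/2\}}\big]\ge\frac{\norm{v}_2^2}{8L}.
\]

For $t\in(0,1]$, let $\mathcal K=\{v:\norm{v}_2\le t,\ \lambda\norm{v}_1\le t^2\}$ and $Z=\sup_{\mathcal K}|\mathcal L^*-\E[\mathcal L^*]|$. Let $\varsigma_i$ be independent random signs. Symmetrization and the contraction inequality \citep[Theorem 4.12]{lt} show that, for $h>0$,
\[
\E[e^{hZ}]\le\E\exp\Big(\frac{4hTt^2}{\lambda}\Big\lVert\frac1n\sum_i\varsigma_iw_i^*\Big\rVert_\infty\Big)\le2(p+1)\exp\Big(\frac{C_1h^2t^4}{n\lambda^2}\Big).
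\]
Thus $Z\le C_1t^2/A$ with high probability. Moreover, $\norm{\theta+v}_1-\norm{\theta}_1\ge\norm{v}_1-2\sqrt{2s}\norm{v}_2$. Therefore, on $\mathcal K$,
\[
\mathcal L(v)+\lambda\big(\norm{\theta+v}_1-\norm{\theta}_1\big)\ge\frac{\norm{v}_2^2}{8L}+\lambda\norm{v}_1-\frac{C_1t^2}{A}-C_1\big(\sqrt{\ebar}+\lambda\sqrt s\big)t .
\]
On the boundary of $\mathcal K$, the first two terms on the right sum to at least $t^2/(8L)$. Take $A\ge32LC_1$ and $t=32LC_1(\sqrt{\ebar}+\lambda\sqrt s)$, with $C_1\ge1$. Then $t^2\le CB_k$, so $t\le1$ if $c_0$ is small. The left side is convex, vanishes at $0$ and is positive on the boundary of $\mathcal K$. Its minimizers therefore lie in $\mathcal K$. With $\Delta=\theta-\widetilde\theta$, we have shown that
\begin{equation}\label{Delta}
\norm{\Delta}_2\le t,\qquad\lambda\norm{\Delta}_1\le t^2,\qquad \sqrt{\ebar}+\lambda\le t,\qquad t^2\le CB_k .
\end{equation}
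This proves the theorem.

\subsection{Proof of Theorem \ref{thsecond}}

\subsubsection{Existence of the instrument}

\begin{lemma}\label{inst}
Let $\bar w_i=(w_i^{*\top},1)^\top$. For $T$ large, there is a function $\phi$ with $|\phi|\le T$, $\E[\phi(w_i^*)\bar w_i]=e_1$ and $\E[\phi(w_i^*)^2]\le1/\Sigma_\xi+C_L/T$.
\end{lemma}

\begin{Proof}
The second and fourth moments of $\bar w_i^\top v$ are of order $\norm{v}_2^2$ and $\norm{v}_2^4$. H\"older's inequality then gives $\E|\bar w_i^\top v|\ge\norm{v}_2/C_L$. The left side is the support function of the convex set $\{\E[g(w_i^*)\bar w_i]:|g|\le1\}$. This set therefore contains the open ball of radius $1/C_L$.

Let $\zeta=e_1^\top\Sigma^{-1}w_i^*$, so that $\E[\zeta\bar w_i]=e_1$ and $\E[\zeta^2]=1/\Sigma_\xi$. The vector $\E[\zeta\one_{\{|\zeta|>T/2\}}\bar w_i]$ has norm at most $C_L/T$. It can thus be written $\E[g(w_i^*)\bar w_i]$ with $|g|\le C_L/T$, for a larger $C_L$. Take $\phi=\zeta\one_{\{|\zeta|\le T/2\}}+g$.
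\end{Proof}

Let $z_i=\omega_i\one_{\{i\notin\mathcal O\}}\phi(w_i^*)$. By a union bound, $\norm{n^{-1}\sum_i\phi(w_i^*)\bar w_i-e_1}_\infty\le C_1\lambda/A$ with high probability. For $\bar v=(v^\top,v_0)^\top$, it follows from \eqref{D} that
\begin{align*}
\bar v^\top\Big(\frac1n\sum_iz_i\binom{w_i}{1}-e_1\Big)&\le\frac{C_1\lambda}{A}\norm{\bar v}_1+TD(v)+2T\ebar|v_0|\\
&\le\lambda\norm{\bar v}_1+A\sqrt{\ebar}\,\norm{\bar v}_2
\end{align*}
when $A$ is large. The last expression is the support function of the set in \eqref{balance}. So $z$ is feasible, and
\begin{equation}\label{znorm}
\norm{\widehat z}_2^2\le\sum_i\phi(w_i^*)^2 .
\end{equation}

\subsubsection{Proof of part (i)}

By \eqref{Q}, \eqref{D} and \eqref{Delta}, $Q^*(\Delta)+D(\Delta)=O(t^2)$. Let $\kappa=\E[\psi'(u_i)]$ and $\chi_i=\psi(u_i)-\E[\psi(u_i)]$. We have $\kappa\ge1-L/T^2\ge1/2$. Recall that $\widehat u_i=u_i+\gamma_i+w_i^\top\Delta$. The functions $\psi$ and $\psi'$ are bounded and Lipschitz, so Hoeffding's inequality gives, with high probability,
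\begin{equation}\label{means}
|\widehat\kappa-\kappa|+|\bar\psi-\E[\psi(u_i)]|=O\Big(\sqrt{\log(p)/n}+\ebar+\sqrt{Q^*(\Delta)}\Big)=O(t).
\end{equation}
In particular $\widehat\kappa\ge1/4$ if $c_0$ is small.

The difference $\psi(\widehat u_i)-\psi(u_i)-\psi'(u_i)w_i^\top\Delta$ is $O((w_i^{*\top}\Delta)^2)$ for $i\notin\mathcal O$, and $O(1+|w_i^\top\Delta|)$ for $i\in\mathcal O$. As $|\widehat z_i|\le T\omega_i$, its average against $\widehat z$ is $O(Q^*(\Delta)+\ebar+D(\Delta))=O(t^2)$. The last coordinate of \eqref{balance} gives $n^{-1}\sum_i\widehat z_i=O(t)$. Together with \eqref{means}, this shows that
\[
\frac1n\sum_i\widehat z_i(\psi(\widehat u_i)-\bar\psi)=\frac1n\sum_i\widehat z_i\chi_i+\frac1n\sum_i\widehat z_i\psi'(u_i)w_i^\top\Delta+O(t^2).
\]

The vectors $\omega$ and $\widehat z$ are functions of $(w_i)_i$, which is independent of $(u_i)_i$ by Lemma \ref{coupling}. Also $n^{-1}\sum_i\widehat z_i^2w_{ij}^2\le T^2Q(e_j)\le C_1$ for all $j$. Hoeffding's inequality, applied conditionally on $(w_i)_i$, gives with high probability
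\[
\Big\lVert\frac1n\sum_i\widehat z_i(\psi'(u_i)-\kappa)w_i\Big\rVert_\infty=O(\lambda).
\]
We may therefore replace $\psi'(u_i)$ by $\kappa$ at a cost $O(\lambda\norm{\Delta}_1)=O(t^2)$. By \eqref{balance} and \eqref{Delta}, $n^{-1}\sum_i\widehat z_iw_i^\top\Delta=\alpha-\widetilde\alpha+O(t^2)$. Since $(\kappa/\widehat\kappa-1)(\alpha-\widetilde\alpha)=O(t^2)$, we obtain
\begin{equation}\label{expansion}
\widehat\alpha-\alpha=\frac1{n\widehat\kappa}\sum_i\widehat z_i\chi_i+O(B_k).
\end{equation}
Given $(w_i)_i$, the variables $\widehat z_i\chi_i$ are independent, centered and bounded by $2T^2$. Hoeffding's inequality yields \eqref{main}.

\subsubsection{Proof of part (ii)}

Here $\sqrt nB_k\to0$. By the first coordinate of \eqref{balance} and the Cauchy--Schwarz inequality,
\[
\frac12\le\frac1n\sum_i\widehat z_id_i\le\Big(\frac1n\sum_i|\widehat z_i|\Big)^{1/2}\big(TQ(e_1)\big)^{1/2}.
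\]
So $n^{-1}\norm{\widehat z}_2^2$ is bounded away from zero with probability tending to one. Conditionally on $(w_i)_i$, Lyapunov's theorem shows that $\sum_i\widehat z_i\chi_i/\norm{\widehat z}_2$ is asymptotically $\mathcal N(0,\var(\chi_i))$. This variance is positive because $\psi$ is strictly increasing. As in \eqref{means}, $n^{-1}\sum_i(\psi(\widehat u_i)-\bar\psi)^2$ converges to it in probability. Asymptotic normality now follows from \eqref{expansion}. The bound on $\widehat V$ follows from \eqref{znorm}, Lemma \ref{inst}, $\var(\chi_i)\le\sigma^2$ and $\kappa\ge1-L/T^2$.

\subsubsection{Proof of part (iii)}

We have used three properties of the weights: they depend only on the regressors, $\sum_i(1-\omega_i)\le n\ebar$, and $Q$ satisfies \eqref{Q}. Only the last needs checking. If $|\mathcal O|\le n\ebar$, then $\sum_i\omega_id_i^2\le\sum_{i\notin\mathcal O}d_i^2\le nQ^*(e_1)$. The observed controls have the clean law, so their empirical second moments obey the bound proved for $Q^*$. Adding the two bounds gives \eqref{Q} with $\eta=\log(p)/n$. For this value, $t^2\le CB_\infty$.

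\subsection{Proof of Theorem \ref{thadv}}\label{padv}

Let $\mathcal O$ be the set of replaced rows. The proofs of Lemma \ref{quad} and of \eqref{Delta} use only $|\mathcal O|\le n\ebar$ and events about the clean sample. They remain valid, and \eqref{Delta} also holds for $\Delta^1=\beta^1-\widetilde\beta^1$. Likewise, \eqref{means} holds for both sets of residuals. Let $\phi_i=\psi(\xi_i)-\E[\psi(\xi_i)]$ and $\kappa_1=\E[\xi_i\psi(\xi_i)]$. For $T$ large, $\kappa_1\ge\Sigma_\xi-\E[\xi_i^4]/(3T^2)\ge1/(2L)$.

The quantity $n^{-1}\sum_i\check z_i\psi(\widehat u_i)$ is the sample covariance of two bounded variables. Centering them at $\E[\psi(\xi_i)]$ and $\E[\psi(u_i)]$ changes it by $O(t^2)$. Restoring the rows in $\mathcal O$ changes it by $O(\epsilon)$. A Taylor expansion and the bound on $Q^*$ then give
\[
\frac1n\sum_i\check z_i\psi(\widehat u_i)=\frac1n\sum_i\phi_i\chi_i+\frac1n\sum_i\psi'(\xi_i)\chi_ix_i^{*\top}\Delta^1+\frac1n\sum_i\phi_i\psi'(u_i)w_i^{*\top}\Delta+O(t^2).
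\]
The vectors multiplying $\Delta^1$ and $\Delta$ have means $0$ and $\kappa\kappa_1e_1$. With high probability, they are within $O(\lambda)$ of these means in sup-norm. So the right side equals $n^{-1}\sum_i\phi_i\chi_i+\kappa\kappa_1(\alpha-\widetilde\alpha)+O(t^2)$.

Next, $D(e_1)=O(t)$ and the Cauchy--Schwarz inequality give, with high probability,
\[
\frac1n\sum_i\omega_i\check z_id_i=\frac1n\sum_i\phi_id_i^*+O(t)=\kappa_1+O(t).
\]
Hence $|\check\alpha-\alpha|=O(|n^{-1}\sum_i\phi_i\chi_i|+t^2)$, and Hoeffding's inequality concludes.

\subsection{Proof of Theorem \ref{thminimax}}

\subsubsection{A family of instances}

All three lower bounds use the following construction. Let $S\subset\{1,\dots,p\}$ have size $s$, and let $\mu\ge0$. Take mutually independent variables $f_i,f_i'\sim\mathcal N(0,1)$, $g_i\sim\mathcal N(0,I_p)$ and $m_i$, where the $m_i$ are identically distributed. Set
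\begin{equation}\label{hard}
d_i=f_i'+f_i,\qquad y_i=f_i'-f_i,\qquad x_i=\mu m_if_i\one_S+g_i .
\end{equation}

\begin{lemma}\label{member}
Suppose that $\Pr(m_i\ne m_*)\le\epsilon$ for some number $m_*$, and that $\tau^2=s\mu^2m_*^2\le1$. Then \eqref{hard} belongs to $\mathcal P$, with $\alpha=\tau^2/(2+\tau^2)$. Both $\beta$ and $\beta^1$ are supported in $S$.
\end{lemma}

\begin{Proof}
Define the clean data by replacing $m_i$ with $m_*$. They are jointly Gaussian. The eigenvalues of $\Sigma$ are $1$ and $2+\tau^2\le L$. Given $x_i^*$, the variable $f_i$ has variance $v=1/(1+\tau^2)$ and mean $x_i^{*\top}\beta^1$, where $\beta^1=v\mu m_*\one_S$. So, given $x_i^*$, the variance of $d_i$ is $1+v$ and its covariance with $y_i$ is $1-v$. Hence $\alpha=(1-v)/(1+v)$, $\beta=-(1+\alpha)\beta^1$ and $\sigma^2\le\var(y_i)=2$.
\end{Proof}

Let $\PP_0$ be the law of the sample when $\mu=0$. Let $\PP_1$ be its law for a given $\mu$ when $S$ is uniformly distributed. The pair $(y,d)$ has the same law under both, and it determines the $f_i$. With $q=(m_if_i)_{i\le n}$ and $X_j$ the $j$th column of $X$,
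\[
\Lambda=\frac{\mathrm d\PP_1}{\mathrm d\PP_0}=\E_{S,m}\Big[\prod_{j\in S}\ell_m(X_j)\Big],\qquad \ell_m(X_j)=\exp\big(\mu q^\top X_j-\mu^2\norm{q}_2^2/2\big).
\]
Let $(S',m')$ be an independent copy of $(S,m)$, and put $J=|S\cap S'|$ and $G=\sum_if_i^2m_im_i'$. Then $J$ and $G$ are independent, and
\begin{equation}\label{overlap}
\E_0[\ell_m(X_j)\ell_{m'}(X_j)\mid y,d]=e^{\mu^2G},\qquad \Pr(J\ge j)\le\binom sj\Big(\frac sp\Big)^j\le p^{-\delta j}.
\end{equation}

\subsubsection{The three terms}

For each term of $R_\infty$, truncated at $1$, it suffices to find two mixtures within total variation $1/3$ whose values of $\alpha$ differ by a constant times that term.

Take $m_i=1$ and $\mu^2=\frac{\delta\log p}{8n}\wedge\frac1{4s}$. There are no outliers, and $\alpha\ge s\mu^2/3$ under $\PP_1$. By \eqref{overlap},
\[
\E_0[\Lambda^2]=\E\big[(1-2\mu^2J)^{-n/2}\big]\le\E\big[e^{2n\mu^2J}\big]\le1+\sum_{j\ge1}p^{-3\delta j/4}\to1 .
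\]
This gives the term $s\log(p)/n$.

For the other two, let $(w_i^*,u_i)$ be standard Gaussian, $\beta=0$ and $\alpha\in\{0,\alpha_1\}$. The Kullback--Leibler divergence is $\alpha_1^2/2$ per observation. If $\alpha_1=1/(2\sqrt n)$, Pinsker's inequality shows that the two samples are within total variation $1/4$. If $\alpha_1=\epsilon$, the laws of one observation are within total variation $\epsilon/2$ and have the same regressor marginal. One is then obtained from the other by contaminating the outcome, so the same sample law arises with both values of $\alpha$.

\subsection{Proof of Theorem \ref{thlocal}}

In \eqref{hard}, let $m_i+\epsilon$ be Bernoulli with parameter $\epsilon$, so that $m_*=-\epsilon$. Take $\mu^2=(c_1\eta/\epsilon)\wedge(s\epsilon^2)^{-1}$, where $c_1$ is small in terms of $\delta$. Then $\tau^2=c_1\epsilon s\eta\wedge1$, and Lemma \ref{member} gives the stated bound on $\alpha$.

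We have $\E[m_im_i']=0$, $\E[(m_im_i')^2]\le\epsilon^2$ and $|m_im_i'|\le1$. The inequality $e^x\le1+x+x^2e^{|x|}$ then gives $\E[e^{hG}]\le\exp(Cn\epsilon^2h^2)$ for $0\le h\le1/4$, with $C$ absolute. Let $k'=4k/\delta$. The condition $k\log p\le b^2$ means that $k\eta\le\epsilon$, so $k'\mu^2\le4c_1/\delta\le1/4$. For every real $j\in[0,k']$, we obtain
\begin{equation}\label{mgf}
\E\big[e^{j\mu^2G}\big]\le\exp\big(Cc_1^2j^2\log(p)/k\big)\le p^{\delta j/4}.
\end{equation}

Conditionally on $(y,d)$, expand $\Lambda$ in the orthonormal Hermite basis of the entries of $X$. The constant term is $1$. Let $\Lambda'$ collect the nonconstant terms that involve at most $k$ columns. Let $\Lambda''$ collect the nonconstant terms of degree at most $k\log p$. An element of $\mathcal F_k$ involves no other nonconstant term. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
|\E_1[F]-\E_0[F]|^2\le\var_0(F)\big(\E_0[\Lambda'^2]+\E_0[\Lambda''^2]\big).
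\end{equation}

Expanding the product in $\Lambda$ gives the orthogonal decomposition
\[
\Lambda'=\sum_{1\le|U|\le k}\Pr(U\subset S)\,\E_m\Big[\prod_{j\in U}(\ell_m(X_j)-1)\Big].
\]
By \eqref{overlap}, \eqref{mgf} and the inequality $|e^x-1|^j\le1+e^{jx}$,
\[
\E_0[\Lambda'^2]\le\sum_{j=1}^k\Big(\frac{s^2}p\Big)^j\E\big[|e^{\mu^2G}-1|^j\big]\le2\sum_{j\ge1}p^{-3\delta j/4}.
\]

The likelihood ratio of a Gaussian shift by a matrix $M$ has Hermite coefficient $M^{\mathbf l}/\sqrt{\mathbf l!}$ at the multi-index $\mathbf l$. Here $M=\mu q\one_S^\top$. As in \citet{kwb}, the multinomial theorem gives
\[
\E_0[\Lambda''^2]=\sum_{j\ge1}\Pr(J=j)\sum_{1\le l\le k\log p}\frac{(j\mu^2)^l\,\E[G^l]}{l!}.
\]
All moments of $G$ are nonnegative, because $G$ is the inner product of two conditionally i.i.d.\ vectors. For $j\le k'$, the inner sum is thus at most $p^{\delta j/4}$, by \eqref{mgf}. For $j>k'$, it is at most
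\[
(j/k')^{k\log p}\,\E\big[e^{k'\mu^2G}\big]\le p^{jk/k'}p^{\delta k'/4}\le p^{\delta j/2}.
\]
Hence $\E_0[\Lambda''^2]\le\sum_{j\ge1}p^{-\delta j/2}$. For large $p$, the two bounds sum to at most $4p^{-\delta/2}$, and \eqref{cs} proves the theorem.

\subsection{Proof of Theorem \ref{thpoly}}

If $\epsilon<n^{-1/2}$ for infinitely many $n$, the claim follows from Theorem \ref{thminimax}. So assume that $\epsilon\ge n^{-1/2}$. Let $r=\lfloor\sqrt n/\log n\rfloor$. We turn the binary matrix of Assumption \ref{bpc} into a sample close to \eqref{hard}. Under the alternative, $H$ and $S$ denote the planted rows and columns.

\subsubsection{Gaussian entries}

Let $\mu_0=1/(4\sqrt{\log(np)})$ and let $\varphi$ be the standard normal density. Let $\varphi_1$ be the density of $\mathcal N(\mu_0,1)$ conditioned to lie below $\mu_0+2\sqrt{\log(np)}$. The conditioning removes a mass of at most $(np)^{-2}$. For large $n$,
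\[
\frac{\varphi_1}{\varphi}\le\frac{e^{(1+\mu_0^2)/2}}{1-(np)^{-2}}\le2,
\]
so $\varphi_0=2\varphi-\varphi_1$ is a density. Replace each one of the matrix by a draw from $\varphi_1$ and each zero by a draw from $\varphi_0$. Both can be obtained by rejection sampling. Call the result $Z$.

Under the null hypothesis, $Z$ has i.i.d.\ $\mathcal N(0,1)$ entries. Under the alternative, given $(H,S)$, it is within total variation $1/(np)$ of $\mu_0\one_H\one_S^\top$ plus such a matrix. We replace it by the latter.

\subsubsection{Mixing the rows}

Let $\pi=\epsilon/r$, so that $n\pi\ge\log n$. Draw an $n\times n$ matrix $E$ with i.i.d.\ entries such that $E_{il}+\pi$ is Bernoulli with parameter $\pi$. Draw $f_i$ and $f_i'$, and form $(y,d)$ as in \eqref{hard}. Set
\[
M=\nu^{-1}\operatorname{diag}(f_1,\dots,f_n)E,\qquad \nu=\big(6\sqrt{n\pi}\log n\big)\vee\big(\mu_0\epsilon\sqrt s\big).
\]
The matrix Bernstein inequality \citep[Theorem 1.6]{tropp} gives
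\[
\Pr(\norm{E}_\op\ge h)\le2n\exp\Big(-\frac{h^2}{2n\pi+2h/3}\Big).
\]
So $\norm{E}_\op\le3\sqrt{n\pi\log n}$ and $\max_i|f_i|\le2\sqrt{\log n}$ with probability tending to one, and then $\norm{M}_\op\le1$. If $\norm{M}_\op>1$, output $X=0$. Otherwise output
\[
X=MZ+(I_n-MM^\top)^{1/2}Z',
\]
where $Z'$ is a fresh $n\times p$ matrix with i.i.d.\ $\mathcal N(0,1)$ entries. All these operations take polynomial time.

Condition on $(f,f',E,H,S)$ with $\norm{M}_\op\le1$. The entries of $X$ are then independent Gaussians with variance one. Under the null hypothesis they are centered. Under the alternative, row $i$ has mean
\[
\mu_0(M\one_H)_i\one_S=\frac{\mu_0}{\nu}m_if_i\one_S,\qquad m_i=\sum_{l\in H}E_{il}.
\]
Before the restriction to $\norm{M}_\op\le1$, the variables $m_i+\epsilon$ are i.i.d.\ binomial with parameters $(r,\pi)$ and independent of $(f,f',S)$. In particular $\Pr(m_i\ne-\epsilon)\le r\pi=\epsilon$.

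The output is therefore within total variation $o(1)$ of $\PP_0$ under the null hypothesis. Under the alternative it is within $o(1)$ of $\PP_1$, with $\mu=\mu_0/\nu$ and $m_*=-\epsilon$. By Lemma \ref{member}, the coefficient under $\PP_1$ is
\[
\alpha_1\ge\frac{\tau^2}{3}=\frac13\Big(\frac{s\mu_0^2\epsilon r}{36n\log^2n}\wedge1\Big)\ge2c\Big(\frac{\epsilon s}{\sqrt n\log^4n}\wedge1\Big).
\]

Suppose that a polynomial-time estimator $\alpha^\circ$ violates the conclusion of the theorem. Apply it to $(y,d,X)$ and reject when $\alpha^\circ\ge\alpha_1/2$. The error probabilities of this test sum to at most $1/5+o(1)$, which contradicts Assumption \ref{bpc}.

\end{document}
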